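\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}\newcommand{\cV}{\mathcal V}\newcommand{\cK}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\mathrm{TV}}\newcommand{\Cube}{\mathrm{Cube}}

\title{Reinforcement Learning in Factored MDPs with Arbitrarily Correlated Noise: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for Factored Markov Decision Processes (FMDPs) typically assume that the state variables move independently, or else that the value function is linear in a local basis.
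We determine when both assumptions can be dropped.
Each of $m$ state variables responds to a few parents and to its own coordinate of a hidden noise vector, whose joint law is arbitrary.
Call a variable \emph{neutral} if its responses to the noise under different parent values are Blackwell equivalent.
If all variables are neutral, then for fixed alphabet and scope sizes we obtain regret $\tilde O(\mathrm{poly}(m,\tau)\sqrt T)$ with horizon $\tau$, although the responses are unknown and the noise law has exponentially many parameters.
Conversely, \emph{any} two inequivalent responses can be used to force linear regret for $2^{\tilde\Omega(m)}$ steps.
More generally, the worst-case cost of $r$ non-neutral variables is a factor $2^{\tilde\Theta(r)}$.
The upper bound rests on a rigidity theorem: product channels that nearly preserve a distribution act on it nearly as a finite group.
\end{abstract}

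\section{Introduction}
An FMDP describes an exponentially large state space through variables that each depend on a few parents.
Reinforcement learning (RL) in FMDPs has polynomial sample complexity and regret \citep{kk,ovr}, provided that the variables are conditionally independent given the current state and action.
This excludes common shocks, such as weather acting on a fleet or demand acting on a group of products.

\citet{ddj} proposed to remove the independence assumption.
Their Factored State MDPs (FSMDPs) require only the marginal transition probabilities to be local.
In exchange, they assume that the optimal value function is linear in a local basis, so that correlations beyond those marginals drop out of the Bellman equation.
They ask for guarantees that extend to much richer bases.
We consider the limit of that question: \emph{when can a factored environment with correlated transitions be learned with no assumption on its value function?}

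The answer depends on whether the agent can influence what the next state reveals about the noise.
A \emph{neutral} factor reveals the same information for all values of its parents, though it may encode this information in different and unknown ways.
The factors of an ordinary FMDP are neutral, as are all factors that are invertible in their noise.
We call the remaining factors \emph{selective}.
With $r$ selective factors, $\kappa$ values per factor, and $J$ parent assignments per factor, we obtain regret
\[
\tilde O\big(C_{\kappa,J}\,J^{3r}\,\tau^2m^5\sqrt T\big)
\]
for every noise law (\textbf{Thm.}~\ref{thm:upper}).
In the other direction, every pair of inequivalent channels forces a factor $2^{\Omega(r/\log^3 r)}$ (\textbf{Thm.}~\ref{thm:lower}).
Thus neutrality is exactly the condition on local responses under which independence can be dropped (\textbf{Cor.}~\ref{cor:dichotomy}).
These results concern regret, and our algorithm does not run in polynomial time.

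Two obstacles stand in the way of the upper bound.
First, the noise law cannot be learned in total variation.
Second, the responses cannot be learned from marginals.
For example, if $s'=f(s,a)+\xi \bmod 2$ and $\xi$ is uniform on a linear code of large dual distance, then all small marginals are uniform whatever $f$ is.
We overcome these by: 1) constructing a weaker norm that controls all value functions and can be estimated at rate $1/\sqrt n$; 2) showing that two neutral models that agree at some state-action pairs differ there by approximate symmetries of the noise law; and 3) rounding these symmetries into a finite group of logarithmic size $O(m)$, so that only $O(m)$ state-action pairs in succession can reveal a substantially new disagreement.

\subsection{Related Works}
The regret bounds of \citet{ovr} were sharpened by \citet{xt} and \citet{tqs}, and extended to unknown structure by \citet{rm}.
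These works use the product form of the transition kernel, as does the treatment of FMDPs by \citet{sun}.
\citet{lu} allow approximately factored kernels at the price of a bias.
Apart from \citet{ddj}, the closest works concern exogenous noise.
\citet{wan} assume known dynamics and obtain regret polynomial in an effective dimension of the noise, which here can be exponential in $m$.
\citet{liang} and \citet{maran} treat exogenous variables that are observed.
\citet{alharbi} obtain $\sqrt T$ regret for $s'=f(s,a)+\xi$ when $f$ is known.
For unknown $f$, they need an external, uniformly accurate estimator and a Lipschitz value function.
To our knowledge, no earlier polynomial bound covers unknown responses to arbitrary hidden noise with an unrestricted value function.

Several of our ingredients are borrowed.
Equivalence of channels is due to \citet{blackwell}, and the word ``neutral'' comes from dual control \citep{bt}.
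Replacing a noise law by a sample is the idea behind empirical dynamic programming \citep{rust,hjk}.
We compare models through pairwise tests, following \citet{yatracos} and \citet{sun}.
We use doubling epochs as in \citet{jaksch}, and sum errors with the bucketing argument of \citet{rvr}.
The doubling of subproducts in a finite group is from \citet{bs}.
The lower bound uses polarization \citep{sv,bdrv} to build a wiretap code \citep{ck}.
Our main technical contribution is \textbf{Thm.}~\ref{thm:span}.

\section{Preliminaries}
Let $\cS=[\kappa]^m$ with $\kappa\ge2$, let $\cA$ be a finite action set, and put $\cX=\cS\times\cA$.
An episode has $\tau$ steps.
From $x=(s,a)$ the process moves to $s'\sim P(x)$ and pays $R(s')$, where $R:\cS\to[0,1]$ is known and arbitrary.
Let $V^\mu_\ell$ and $V^*_\ell$ be the value of a policy $\mu$ and the optimal value from step $\ell$ on.
In episode $k$ the learner sees an arbitrary initial state $s_{k,1}$ and picks a policy $\mu_k$.
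For a given multiple $T$ of $\tau$,
\[
\mathrm{Regret}(T)=\sum_{k=1}^{T/\tau}\big(V^*_1-V^{\mu_k}_1\big)(s_{k,1}).
\]
A \emph{channel} is a column-stochastic matrix, acting on measures from the left.
A \emph{product channel} is a tensor product $W=\bigotimes_iW_i$ of channels.
For a $\kappa\times\kappa$ matrix $H$, we write $H^{(i)}$ for $H$ acting on coordinate $i$ alone, and $|H|$ for the sum of the absolute values of its entries.

\subsection{Correlated FMDPs and Neutral Factors}
Each factor $i$ has a known set of parents among the state variables and the action.
We write $x[i]\in[J]$ for the assignment that $x$ gives to these parents.

\begin{definition}
A \emph{correlated FMDP} consists of a finite set $\Xi$, a law $D$ on $\Xi^m$, and channels $K_{i,z}$ from $\Xi$ to $[\kappa]$ for $i\in[m]$ and $z\in[J]$.
Its transition kernel is
\[
P(x)=K_xD,\qquad K_x=\textstyle\bigotimes_iK_{i,x[i]}.
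\]
\end{definition}
That is, a fresh hidden vector $\xi\sim D$ is drawn at every step, and each $s'_i$ is then drawn from $K_{i,x[i]}(\cdot\mid\xi_i)$.
The marginal of any set of factors depends only on their parents, so this is an FSMDP.
When $D$ is a product law, it is an ordinary FMDP.

\begin{definition}
Channels $K,K'$ on $\Xi$ are \emph{equivalent} if $K'=HK$ and $K=H'K'$ for some channels $H,H'$.
Factor $i$ is \emph{neutral} if the channels $K_{i,z}$, $z\in[J]$, are pairwise equivalent.
Otherwise it is \emph{selective}.
\end{definition}
The learner is given a set $\Sigma$ of $r$ factors that contains all the selective ones.
It knows neither $\Xi$, nor $D$, nor the channels.
For a failure probability $\delta$, put $\iota=\log(2TmJ\kappa|\cA|/\delta)$.

\begin{remark}
Factors that ignore the noise are neutral.
So are factors $s_i'=\pi_{i,x[i]}(\xi_i)$ with every $\pi_{i,z}$ a bijection.
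Mixed cases also qualify.
A shock may produce outcome $1$ under one parent value and a random outcome in $\{1,3\}$ under another, while its absence produces the remaining outcomes.
Censored demand, $s_i'=\min\{\xi_i,\text{stock}\}$, is selective.
\end{remark}

\begin{remark}
Unknown factored rewards with bounded, individually observed, conditionally independent components fit this setting.
Round each component randomly to a bit, store it in an additional neutral factor, and let $R$ average these bits.
\end{remark}

The \emph{reduced rows} of a channel are obtained by deleting its zero rows and summing each class of proportional rows.
Let $\chi(P,P')=\frac12\sum_y(P_y-P'_y)^2/(P_y+P'_y)$ be the triangular discrimination, with $0/0=0$.

\begin{lemma}\label{lem:equiv}
For channels $K,K'$ on $\Xi$, the following are equivalent:
(a) $K$ and $K'$ are equivalent;
(b) $\chi(K\nu,K\nu')=\chi(K'\nu,K'\nu')$ for all laws $\nu,\nu'$ on $\Xi$;
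(c) $K$ and $K'$ have the same reduced rows.
\end{lemma}
\begin{proof}
Data processing gives (a)$\Rightarrow$(b).

Assume (b), and let $F_K(p,v)=\sum_k(k\cdot v)^2/(k\cdot p)$, summed over the nonzero rows $k$ of $K$.
Summing over the reduced rows gives the same function.
If $p$ is a positive law and $v$ is small with sum zero, then $F_K(p,v)=\chi(K(p+v),K(p-v))$.
Also $F_K(p,v+tp)=F_K(p,v)+t^2$.
By homogeneity in $v$ and in $p$, it follows that $F_K=F_{K'}$ for all $v$ and all positive $p$.
Take $v=\mathbf 1$, and write each reduced row as $\lambda\hat k$ with $\hat k\cdot\mathbf 1=1$.
Its term is then $\lambda/(\hat k\cdot p)$.
Reciprocals of pairwise non-proportional linear forms are linearly independent, because their poles differ.
This gives (c).

Assume (c), and let $\bar K$ be the channel from $\Xi$ to $[q]$ formed by the reduced rows.
Let $L$ map each output of $K$ to the class of its row, sending zero rows to $1$.
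Put $K^\circ(y\mid u)=\lambda$ if row $y$ is $\lambda$ times reduced row $u$, and $0$ otherwise.
Then $K=K^\circ\bar K$ and $LK^\circ=I$.
So $K$, and likewise $K'$, is equivalent to $\bar K$.
\end{proof}

The last step of this proof provides a normal form.
\begin{definition}\label{def:model}
A \emph{mechanism} consists of numbers $q_i\le\kappa$, channels $K_{i,z}$ from $[q_i]$ to $[\kappa]$, and deterministic \emph{decoders} $L_{i,z}:[\kappa]\to[q_i]$ with $L_{i,z}K_{i,z}=I$.
The \emph{cell} of $x$ is $c(x)=(x[i])_{i\in\Sigma}$, and there are $G=J^r$ cells.
A \emph{model} $M$ is a mechanism together with a law $D_c$ on $\prod_i[q_i]$ for each cell.
Its kernel is $P^M(x)=K_xD_{c(x)}$.
\end{definition}
The true kernel $P^*$ is the kernel of a model.
For $i\notin\Sigma$, we absorb the common channel $\bar K$ of factor $i$ into the noise and keep the channels $K^\circ$.
For $i\in\Sigma$, we absorb the entire channel into the noise and set $K_{i,z}=L_{i,z}=I$.
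The resulting noise law depends only on the cell.
We regard all these matrices as $\kappa\times\kappa$ channels, padding $K_{i,z}$ with copies of its first column, and we write $L_x=\bigotimes_iL_{i,x[i]}$.

\section{Any Selective Response Can Prevent Learning}
The hard instances below can be built from any two inequivalent channels, however close they are to each other.

\begin{theorem}\label{thm:lower}
Let $K^0,K^1$ be inequivalent channels from $\Xi$ to $[\kappa]$.
For every large $n$ there is a family of correlated FMDPs with $O(n\log^3n)$ factors, two actions, at most two parents per factor, and horizon $\tau\le2n$, such that:
\begin{enumerate}
\item Each factor is a deterministic function of its parents, or uses only $K^0$ and $K^1$.
\item The members differ only in $D$, and have the same transition marginals on every set of fewer than $n$ factors.
\item For every learner and every $T\le2^n/12$, some member has $\mathbb E\,\mathrm{Regret}(T)\ge T/(4\tau)$.
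\end{enumerate}
\end{theorem}
By \textbf{Lemma}~\ref{lem:equiv}, one of the two channels separates some pair of noise laws better than the other.
We amplify this gap into a block of factors that either shows or hides one bit of noise.
The agent chooses which bit to see from each of $n$ pairs, and for one secret choice the visible bits have even parity.
The proof is in \textbf{Appx.}~\ref{app:lower}.

By item 2, even exact knowledge of the local marginals does not help.
Thus the linearity assumption of \citet{ddj} cannot be removed without putting something in its place.

\section{Algorithm}
Every candidate mechanism decodes the observed transitions into noise vectors, whose empirical law completes it to a model.
\textbf{Alg.}~\ref{alg} tests these models against one another and acts optimistically among those that survive.

\subsection{A Norm That Can Be Estimated}
For a model $M$ and bonuses $b\in[0,1]^G$, set $V^{M,b}_{\tau+1}=0$ and
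\begin{equation}\label{eq:bellman}
V^{M,b}_\ell(s)=\min\Big\{\tau+1-\ell,\ \max_a\big[\tau b_{c(s,a)}+\ip{P^M(s,a)}{R+V^{M,b}_{\ell+1}}\big]\Big\}.
\end{equation}
Let $\cV$ consist of the constant $1$ and all functions $(R+V^{M,b}_{\ell+1})/\tau$, over all $M$, $b$ and $\ell\in[\tau]$.
Let $\cF$ consist of all functions
\[
y\mapsto\mathbf 1[y\in E_1\times\dots\times E_m]\;v\big(g_1(y_1),\dots,g_m(y_m)\big),
\qquad v\in\cV,\quad E_i\subseteq[\kappa],\quad g_i:[\kappa]\to[\kappa].
\]
This is a compact class of $[0,1]$-valued functions.
For a signed measure $\nu$ on $\cS$, define the seminorm $\|\nu\|=\max_{f\in\cF}|\ip\nu f|$.
It is at most $\|\nu\|_1$, and at most $1$ on a difference of two laws.
For every product channel $W$ and every matrix $H$,
\begin{equation}\label{eq:norm}
\|W\nu\|\le\|\nu\|,\qquad\|H^{(i)}\nu\|\le|H|\,\|\nu\|.
\end{equation}
The first inequality holds because $W$ is a mixture of coordinatewise maps, and $\cF$ is closed under composition with these.
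The second holds because a matrix unit at coordinate $i$ is a restriction to a box followed by such a map.

\begin{lemma}\label{lem:uniform}
Let $\alpha=C_0(\tau m\sqrt G+\sqrt{mJ\kappa})\,\iota^2$, where $C_0$ is a large absolute constant.
Let $\hat D$ be the empirical law of $n\le T$ independent samples from any law $D$ on $\cS$.
Then $\|\hat D-D\|\le\alpha/\sqrt n$ with probability at least $1-\delta/(3GT)$.
\end{lemma}
The proof is in \textbf{Appx.}~\ref{app:uniform}.

Write $\Delta_{M,M'}(x)=\|P^M(x)-P^{M'}(x)\|$.
For $M\ne M'$, fix a \emph{test} $f_x^{M,M'}\in\cF\cup-\cF$ such that
\[
\ip{P^M(x)-P^{M'}(x)}{f_x^{M,M'}}=\Delta_{M,M'}(x),\qquad f_x^{M',M}=-f_x^{M,M'}.
\]
Let $\cK$ be the set of mechanisms whose entries are multiples of $1/(m\kappa T)$, and let $\beta=4\alpha\sqrt{GT}$.

\begin{algorithm}[t]
\caption{Decode, Test, and Plan}\label{alg}
\begin{algorithmic}
\FOR{each epoch, until $T$ steps have been taken}
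\STATE $n_c\leftarrow$ number of earlier visits to cell $c$; \ $b_c\leftarrow\min\{1,2\alpha/\sqrt{n_c}\}$, or $1$ if $n_c=0$
\STATE $\mathcal M\leftarrow$ one model for each mechanism in $\cK$, in which $D_c$ is the empirical law of $L_x(y)$ over the earlier transitions $(x,y)$ in cell $c$ (any law if $n_c=0$)
\REPEAT
\STATE let $(x_j,y_j)_j$ be the transitions observed so far in this epoch
\STATE $\mathcal M_k\leftarrow\big\{M\in\mathcal M:\ \big|\sum_j\big(\ip{P^M(x_j)}{f^{M,M'}_{x_j}}-f^{M,M'}_{x_j}(y_j)\big)\big|\le\beta\ \text{ for all }M'\in\mathcal M\setminus\{M\}\big\}$
\STATE $M_k\leftarrow\arg\max_{M\in\mathcal M_k}V_1^{M,b}(s_{k,1})$ \ (any model if $\mathcal M_k$ is empty)
\STATE run episode $k$ with the policy $\mu_k$ that attains the maxima in \eqref{eq:bellman} for $(M_k,b)$
\UNTIL{some cell $c$ has been visited at least $\max\{1,n_c\}$ times in this epoch}
\ENDFOR
\end{algorithmic}
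\end{algorithm}

\subsection{Generalizing to Unseen States}
The tests certify a model only at state-action pairs that have been visited, and no pair need ever be visited twice.
We therefore need a way to carry agreement from old pairs to new ones.

\begin{definition}
A \emph{$(d,\Lambda)$-spanning rule} is a relation ``$B$ spans $x$'' between nonempty sequences $B$ in $\cX$ and points $x\in\cX$, with two properties.
\begin{enumerate}
\item[(i)] A sequence in which no point is spanned by its predecessors has length at most $d$.
\item[(ii)] If $B$ has length at most $d$ and spans $x$, and all these points lie in one cell, then every two models satisfy $\Delta_{M,M'}(x)\le\Lambda\max_{x'\in B}\Delta_{M,M'}(x')$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:span}
There is a spanning rule with $d\le C_{\kappa,J}\,m$ and $\Lambda\le C_\kappa\,dm^2$.
\end{theorem}
To see why, suppose first that all channels are permutations.
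If two models agree at $x^0$ and at $x$, then passing from one model to the other at $x$ and back at $x^0$ is a symmetry of the noise law.
Symmetries form a group, and a finite group can double in size only a logarithmic number of times.
In general the models may disagree about which randomness is shared and which is private.
The symmetries are then stochastic and have no inverses.
\textbf{Appx.}~\ref{app:span} shows that they can still be rounded to permutations.
The loss is linear in the error, which is what preserves the $\sqrt T$ rate.
No lower bound on the nonzero probabilities is required.

\subsection{Runtime}
\textbf{Alg.}~\ref{alg} enumerates mechanisms, optimizes over $\cF$, and plans exactly, so it is not efficient.
Our class contains every FMDP, and planning is already intractable for a known FMDP \citep{mundhenk}.
The spanning rule is used only in the analysis.

\section{Regret Analysis}
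\begin{proposition}\label{prop:regret}
Given a $(d,\Lambda)$-spanning rule with $d,\Lambda\ge1$, with probability at least $1-\delta$, \textbf{Alg.}~\ref{alg} has
\[
\mathrm{Regret}(T)=O\Big(G^3\,d\Lambda\,\tau\big(\tau m+\sqrt{mJ\kappa}\big)\,\iota^4\sqrt T\Big).
\]
\end{proposition}
The model built from the true decoders is accurate everywhere by \textbf{Lemma}~\ref{lem:uniform}, and it survives all tests.
Every other survivor is close to it on the past data.
The spanning rule then bounds the errors on new data (details in \textbf{Appx.}~\ref{app:regret}).
Substituting \textbf{Thm.}~\ref{thm:span} gives our main result.

\begin{theorem}\label{thm:upper}
Consider any correlated FMDP whose selective factors lie in a given set of size $r$.
With probability at least $1-\delta$, \textbf{Alg.}~\ref{alg} has
\[
\mathrm{Regret}(T)\le C_{\kappa,J}\;J^{3r}\,\tau^2m^5\,\iota^4\sqrt T,
\]
where $C_{\kappa,J}$ depends only on $\kappa$ and $J$.
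\end{theorem}

Together with \textbf{Thm.}~\ref{thm:lower}, this classifies every set of local responses.
\begin{corollary}\label{cor:dichotomy}
Fix $\zeta\ge2$ and any set $\mathcal L$ of channels from $\Xi$ to $[\kappa]$.
Consider the correlated FMDPs with two actions and at most $\zeta$ parents per factor, in which each factor is a deterministic function of its parents or uses channels from $\mathcal L$.
\begin{enumerate}
\item If the channels in $\mathcal L$ are pairwise equivalent, then regret $\tilde O(\tau^2m^5\sqrt T)$ is achievable, even without knowing $\mathcal L$.
\item Otherwise, there is $c>0$ such that for all large $m$ and some horizon $\tau\le m$, the minimax expected regret is at least $T/(4\tau)$ for every $T\le2^{cm/\log^3m}$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rmk:additive}
The constant $C_{\kappa,J}$ is very large, but an explicit bound holds in a common special case.
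Suppose that a known set of factors is additive, $s_i'=f_i(x[i])+\xi_i \bmod\kappa$ with $f_i$ unknown, and that the other factors are conditionally independent as in an FMDP.
After restricting $\cK$ to such mechanisms, we may take $d,\Lambda=O(mJ\log\kappa)$ (\textbf{Appx.}~\ref{app:finish}).
The regret is then $\sqrt T$ times a polynomial in all of $m,J,\kappa,\tau$ and $\iota$.
\end{remark}

\paragraph{Discussion}
Unlike the bound of \citet{ddj}, ours involves no basis, weight norm, or elimination order, but it comes with no efficient planner.
Compared with \citet{ovr}, we keep the $\sqrt T$ rate and pay larger factors in $m$, $\kappa$ and $J$ to allow arbitrary correlation.
The dependence on $r$ is optimal up to logarithms in the exponent.
Indeed, take $n=\Theta(r/\log^3r)$ in \textbf{Thm.}~\ref{thm:lower} and pad with constant factors.
For any $m\ge r$, a regret bound $F\sqrt T$ valid for all $T$ must then have $F\ge2^{\Omega(r/\log^3r)}$.

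\section{Future Work}
We do not know whether the regret for general neutral factors can be made polynomial in $\kappa$ and $J$.
Our spanning rule accounts for all assignments of permutations to parent values at once, which may be wasteful.
It would also be useful to know which neutral mechanisms can be learned in polynomial time given a planning oracle.
Finally, \textbf{Thm.}~\ref{thm:lower} relies on correlations of high order.
Natural restrictions on $D$ may make selective factors such as censored demand learnable.

\begin{thebibliography}{99}\small
\bibitem[Alharbi et al.(2024)]{alharbi} M. Alharbi, M. Roozbehani, and M. Dahleh. Sample efficient reinforcement learning with partial dynamics knowledge. \emph{AAAI}, 2024.
\bibitem[Babai and Szemer\'edi(1984)]{bs} L. Babai and E. Szemer\'edi. On the complexity of matrix group problems I. \emph{FOCS}, 1984.
\bibitem[Bar-Shalom and Tse(1974)]{bt} Y. Bar-Shalom and E. Tse. Dual effect, certainty equivalence, and separation in stochastic control. \emph{IEEE Trans. Automat. Control}, 1974.
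\bibitem[Berman et al.(2019)]{bdrv} I. Berman, A. Degwekar, R. Rothblum, and P. Vasudevan. Statistical difference beyond the polarizing regime. \emph{TCC}, 2019.
\bibitem[Blackwell(1953)]{blackwell} D. Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 1953.
\bibitem[Csisz\'ar and K\"orner(1978)]{ck} I. Csisz\'ar and J. K\"orner. Broadcast channels with confidential messages. \emph{IEEE Trans. Inform. Theory}, 1978.
\bibitem[Deng et al.(2022)]{ddj} Z. Deng, S. Devic, and B. Juba. Polynomial time reinforcement learning in factored state MDPs with linear value functions. \emph{AISTATS}, 2022. arXiv:2107.05187.
\bibitem[Dmitriev and Dynkin(1946)]{dd} N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 1946.
\bibitem[Duren(1970)]{duren} P. Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.
\bibitem[Haskell et al.(2016)]{hjk} W. Haskell, R. Jain, and D. Kalathil. Empirical dynamic programming. \emph{Math. Oper. Res.}, 2016.
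\bibitem[Jaksch et al.(2010)]{jaksch} T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 2010.
\bibitem[Kearns and Koller(1999)]{kk} M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. \emph{IJCAI}, 1999.
\bibitem[Kellogg and Stephens(1978)]{ks} R. Kellogg and A. Stephens. Complex eigenvalues of a non-negative matrix with a specified graph. \emph{Linear Algebra Appl.}, 1978.
\bibitem[Liang et al.(2026)]{liang} H. Liang, J. Cheng, S. Sinclair, and Y. Du. Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694.
\bibitem[Lu et al.(2024)]{lu} C. Lu, L. Shi, Z. Chen, C. Wu, and A. Wierman. Overcoming the curse of dimensionality in reinforcement learning through approximate factorization. arXiv:2411.07591.
\bibitem[Maran et al.(2026)]{maran} D. Maran, D. Salaorni, and M. Restelli. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862.
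\bibitem[Mundhenk et al.(2000)]{mundhenk} M. Mundhenk, J. Goldsmith, C. Lusena, and E. Allender. Complexity of finite-horizon Markov decision process problems. \emph{J. ACM}, 2000.
\bibitem[Osband and Van Roy(2014)]{ovr} I. Osband and B. Van Roy. Near-optimal reinforcement learning in factored MDPs. \emph{NeurIPS}, 2014.
\bibitem[Rosenberg and Mansour(2021)]{rm} A. Rosenberg and Y. Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. \emph{NeurIPS}, 2021.
\bibitem[Russo and Van Roy(2013)]{rvr} D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Rust(1997)]{rust} J. Rust. Using randomization to break the curse of dimensionality. \emph{Econometrica}, 1997.
\bibitem[Sahai and Vadhan(2003)]{sv} A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. \emph{J. ACM}, 2003.
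\bibitem[Spijker(1991)]{spijker} M. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. \emph{BIT}, 1991.
\bibitem[Sun et al.(2019)]{sun} W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. \emph{COLT}, 2019.
\bibitem[Tian et al.(2020)]{tqs} Y. Tian, J. Qian, and S. Sra. Towards minimax optimal reinforcement learning in factored Markov decision processes. \emph{NeurIPS}, 2020.
\bibitem[Wainwright(2019)]{wainwright} M. Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
\bibitem[Wan et al.(2024)]{wan} J. Wan, S. Sinclair, D. Shah, and M. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557.
\bibitem[Xu and Tewari(2020)]{xt} Z. Xu and A. Tewari. Reinforcement learning in factored MDPs: Oracle-efficient algorithms and tighter regret bounds for the non-episodic setting. \emph{NeurIPS}, 2020.
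\bibitem[Yatracos(1985)]{yatracos} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 1985.
\end{thebibliography}

\appendix

\section{Lower Bound Construction}\label{app:lower}
Constants in this section may depend on $K^0$ and $K^1$.
By \textbf{Lemma}~\ref{lem:equiv} there are laws $\nu,\nu'$ for which the numbers $\chi_e=\chi(K^e\nu,K^e\nu')$, $e\in\{0,1\}$, differ.
Name the channels so that $\chi_1>\chi_0$.

\subsection{Showing or Hiding a Bit}
An \emph{$(\ell,\gamma)$-code} is a pair of laws $\nu_0,\nu_1$ on $\Xi^\ell$ and a decoder $[\kappa]^\ell\to\{0,1\}$ with two properties.
For each bit $\sigma$, the decoder returns $\sigma$ with probability at least $1-\gamma$ on a sample from $(K^1)^{\otimes\ell}\nu_\sigma$.
Moreover, $\TV\big((K^0)^{\otimes\ell}\nu_0,(K^0)^{\otimes\ell}\nu_1\big)\le\gamma$.

\begin{lemma}\label{lem:code}
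For large $n$ there is an $(\ell,\frac1{12n})$-code with $\ell=O(\log^3n)$.
Its decoder is a layered circuit of fan-in two, size $O(\ell)$, and depth $O(\log\log n)$.
\end{lemma}
\begin{proof}
Put $p=(\nu+\nu')/2$ and $v=(\nu-\nu')/2$.
The two laws $p^{\otimes k}\pm v^{\otimes k}$ have discrimination $\chi_e^k$ after passing through $(K^e)^{\otimes k}$.
The affinity $\mathrm{BC}(P,P')=\sum_y\sqrt{P_yP'_y}$ is multiplicative under products and satisfies
\[
1-\chi\le\mathrm{BC}\le1-\chi/2,\qquad1-\mathrm{BC}\le\TV\le\sqrt{1-\mathrm{BC}^2}.
\]
Take $N=\lceil8/\chi_1^k\rceil$ independent copies of each law.
Through $K^1$ we get $1-\TV\le e^{-4}<1/24$.
Through $K^0$ we get $\TV^2\le2N\chi_0^k\le18(\chi_0/\chi_1)^k$.
For a large constant $k$, the likelihood ratio test therefore gives a code of constant length with $\gamma=1/24$.

An $(\ell,\gamma)$-code yields a $(6\ell,12\gamma^2)$-code as follows.
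Three times independently, split $\sigma$ into two random bits with parity $\sigma$ and encode both.
Decode by the majority of the three parities.
The error is at most $3(2\gamma)^2$.
Through $K^0$, splitting squares the total variation distance, so the new distance is at most $3\gamma^2$.
After $t=\lceil\log_2\log_2n\rceil$ rounds we have $12\gamma\le2^{-2^t}\le1/n$ and $\ell=O(6^t)=O(\log^3n)$.
The decoder is a balanced tree of constant-size circuits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Use the code of \textbf{Lemma}~\ref{lem:code}, with $\gamma=1/(12n)$.
The state has four parts.
Bits are represented by two fixed values in $[\kappa]$, and any other value is read as $0$.
\begin{itemize}
\item A shift register $z\in\{0,1\}^n$ holds the last $n$ actions.
\item For each $j\in[n]$ and $e\in\{0,1\}$ there is a block $(j,e)$ of $\ell$ factors with the single parent $z_j$. They use $K^1$ if $z_j=e$, and $K^0$ otherwise.
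\item A layered circuit, with one factor per gate, advances one layer per step. It decodes all blocks, uses a delayed copy of $z$ to select the blocks $(j,z_j)$, and outputs the parity of their bits. It has $O(n\ell)$ gates and depth $h=O(\log n)$.
\item A chain of bits carries a token that counts the steps from a fixed initial state.
\end{itemize}
Let $\tau=n+1+h$.
The reward is $1$ if the token marks the final state and the output is $0$, and is $0$ otherwise.
It is thus determined by the blocks generated just after the first $n$ actions have filled the register.
Item 1 and the size bounds are immediate.

Under $D_\varnothing$, each block $(j,e)$ receives the encoding of an independent uniform bit $\sigma_{j,e}$.
For $\theta\in\{0,1\}^n$, let $D_\theta$ be the same law conditioned on $\bigoplus_j\sigma_{j,\theta_j}=0$.
The family is $\{D_\theta\}$.

Fix $x$ with register $z$.
Write the output law of block $(j,e)$, given its bit $\sigma$, as $p_{j,e}+(-1)^\sigma v_{j,e}$.
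Conditioning multiplies the law of the bits by $1+\prod_j(-1)^{\sigma_{j,\theta_j}}$.
On the blocks we therefore have
\[
P_\theta(x)-P_\varnothing(x)=\textstyle\bigotimes_j\big(v_{j,\theta_j}\otimes p_{j,1-\theta_j}\big).
\]
Each $v_{j,e}$ sums to zero, and a set of fewer than $n$ factors misses both blocks of some $j$.
This proves item 2.

Next, $\|v_{j,e}\|_1\le1$ always, and $\|v_{j,e}\|_1\le\gamma$ if $e\ne z_j$.
Hence, for every $x$,
\[
2^{-n}\sum_\theta\TV\big(P_\theta(x),P_\varnothing(x)\big)\le2^{-n-1}(1+\gamma)^n\le2^{-n}.
\]
Couple the runs of a learner under $D_\theta$ and $D_\varnothing$ step by step.
They differ with probability at most $\mathbb E_\varnothing\sum_{t\le T}\TV(P_\theta(x_t),P_\varnothing(x_t))$.
Averaged over $\theta$, this is at most $T2^{-n}\le1/12$.

In any episode, the output equals $\bigoplus_j\sigma_{j,z_j}$ except with probability at most $n\gamma=1/12$.
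Under $D_\varnothing$ this parity is uniform, so the learner earns at most $7/12$ per episode in expectation.
For some $\theta$, it therefore earns at most $\frac8{12}\,T/\tau$ in total under $D_\theta$.
Loading $z=\theta$ earns at least $11/12$ per episode, which proves item 3.\qed

\section{Spanning Rule Derivation}\label{app:span}
In this section $C$ denotes constants that depend only on $\kappa$, and all channels on a single coordinate are $\kappa\times\kappa$.

\subsection{Nearly Idempotent Channels}
We use three classical results.
\begin{itemize}
\item Every eigenvalue $\lambda$ of a stochastic matrix of order $n\ge3$ satisfies $\operatorname{Re}\lambda+|\operatorname{Im}\lambda|\tan(\pi/n)\le1$ \citep{dd,ks}.
\item If $h$ is a quotient of polynomials of degree at most $n$, with no pole on the unit circle, then $\int_0^{2\pi}|h'(e^{\mathrm it})|\,dt\le2\pi n\max_t|h(e^{\mathrm it})|$ \citep{spijker}.
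\item If $h(z)=\sum_kh_kz^k$ is analytic on the closed unit disc, then $\sum_{k\ge1}|h_k|\le\frac12\int_0^{2\pi}|h'(e^{\mathrm it})|\,dt$. This is Hardy's inequality applied to $h'$ \citep{duren}.
\end{itemize}

\begin{lemma}\label{lem:variation}
There is $c_0>0$, depending only on $\kappa$, such that every channel $w$ with $|w^2-w|<c_0$ satisfies $\sum_{k\ge0}|(I-w)w^k|\le C$.
\end{lemma}
\begin{proof}
Each eigenvalue has $|\lambda|\,|1-\lambda|<c_0$, so it lies within $2c_0$ of $0$ or of $1$.
In the second case write $\lambda=1-s+\mathrm it$.
The first result, applied after padding $w$ to order $\kappa+1$, gives $|t|\le Cs$.
So $1-|\lambda|^2=2s-s^2-t^2\ge s$ when $c_0$ is small.
In both cases, $|1-\lambda|\le C(1-|\lambda|)$.

Fix a complex number $\omega$ with $|\omega|>1$.
Put $a=|\omega-1|$ and $\Pi=\prod_\lambda(a+|1-\lambda|)$, with eigenvalues counted by multiplicity.
Since
\[
|\omega-\lambda|\ge\max\{1-|\lambda|,\ a-|1-\lambda|\}\ge(a+|1-\lambda|)/C,
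\]
we have $|\det(\omega I-w)|\ge\Pi/C$.
For real $t\in[1+a,1+2a]$, the Neumann series gives $|(tI-w)^{-1}|\le\kappa/a$, while $|\det(tI-w)|\le2^\kappa\Pi$.
So the entries of the adjugate of $tI-w$ are at most $C\Pi/a$ on this interval.
They are polynomials in $t$ of degree less than $\kappa$.
Lagrange interpolation at $\kappa$ equally spaced points of the interval bounds them by $C\Pi/a$ at $t=\omega$ as well.
Dividing by the determinant gives $|(\omega I-w)^{-1}|\le C/|\omega-1|$.

For $0<|z|<1$ and $\omega=1/z$,
\[
h(z):=\sum_{k\ge0}(I-w)w^kz^k=(I-w)(I-zw)^{-1}=\omega\big[I-(\omega-1)(\omega I-w)^{-1}\big].
\]
Thus $|h(z)|\le C$ for $1/2\le|z|<1$.
Each entry of $h$ is therefore rational of degree at most $\kappa$, has no pole in the closed disc, and is bounded by $C$ on the circle.
The other two results bound the sum of the absolute values of its coefficients by $C$.
\end{proof}

Call such a channel \emph{nearly idempotent}.
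For every channel $w_0$, the powers $w_0^{\kappa!\,n}$ converge to an idempotent, so some power $w_0^p$ is nearly idempotent.
By continuity, $w_0$ has a neighborhood in which $w^{p-1}w'$ is nearly idempotent for all $w,w'$.
Finitely many such neighborhoods cover the compact set of channels.
Hence we can color the channels with $Q=Q(\kappa)$ colors, and give each color an exponent $p\ge1$, so that
\begin{equation}\label{eq:color}
w^{p-1}w'\text{ is nearly idempotent whenever $w$ and $w'$ share a color with exponent $p$.}
\end{equation}
Let $N=N(\kappa)$ be a common multiple of the exponents.

\subsection{Rigidity of Approximate Symmetries}
Fix a law $D$ on $\cS$.
Define a pseudometric on channels by $\rho_i(w,w')=\|(w-w')^{(i)}D\|$.
By \eqref{eq:norm}, multiplying both arguments on the left by a channel does not increase $\rho_i$.
Changing one coordinate at a time shows that product channels satisfy
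\begin{equation}\label{eq:hybrid}
\|WD-W'D\|\le\sum_i\rho_i(W_i,W_i').
\end{equation}
Say that $w$ is \emph{$\eta$-liftable at $i$} if $w=W_i$ for a product channel $W$ with $\|WD-D\|\le\eta$.
A product of $k$ such channels is $k\eta$-liftable at $i$.

\begin{lemma}\label{lem:rigid}
Let $w,u,u'$ be $\eta$-liftable at $i$.
\begin{enumerate}
\item[(a)] If $w$ is nearly idempotent, then $\rho_i(w,I)\le C\eta$.
\item[(b)] $\rho_i(w^N,I)\le C\eta$.
\item[(c)] $\rho_i(vw,v'w)\le\rho_i(v,v')+Cm\eta$ for all channels $v,v'$.
\item[(d)] $\rho_i(u,u')\le\rho_i(wu,wu')+Cm\eta$.
\item[(e)] If $u$ and $u'$ have the same color, then $\rho_i(u,u')\le Cm\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W$ be a lift of $w$.

(a) For every $n$,
\[
(I-w)^{(i)}D=\sum_{k<n}(I-w)^{(i)}W^k(D-WD)+(I-w)^{(i)}W^nD.
\]
By \eqref{eq:norm}, term $k$ has norm at most $|(I-w)w^k|\,\eta$, and the last term has norm at most $|(I-w)w^n|$.
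Apply \textbf{Lemma}~\ref{lem:variation} and let $n\to\infty$.

(b) Let $p$ be the exponent of the color of $w$.
By \eqref{eq:color} and (a), $\rho_i(w^p,I)\le C\eta$.
Left multiplication gives $\rho_i(w^{(k+1)p},w^{kp})\le C\eta$.
Sum over $0\le k<N/p$.

(c) Let $Y$ be $W$ with its $i$th factor replaced by $I$.
Each $W_j$ is $\eta$-liftable at $j$, so (b) and \eqref{eq:hybrid} give $\|Y^ND-D\|\le Cm\eta$.
Since $Y$ commutes with matrices acting on coordinate $i$,
\[
\rho_i(vw,v'w)\le\|((v-v')w)^{(i)}Y^ND\|+Cm\eta\le\|(v-v')^{(i)}WD\|+Cm\eta\le\rho_i(v,v')+2\eta+Cm\eta.
\]

(d) By (b) and (c), both $\rho_i(w^Nu,u)$ and $\rho_i(w^Nu',u')$ are at most $Cm\eta$.
Left multiplication gives $\rho_i(w^Nu,w^Nu')\le\rho_i(wu,wu')$.

(e) Let $p$ be the exponent of the common color.
By \eqref{eq:color} and (a), $u^{p-1}u$ and $u^{p-1}u'$ are both within $C\eta$ of $I$.
Apply (d) with $w=u^{p-1}$, and with $p\eta$ in place of $\eta$.
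\end{proof}

\begin{lemma}[Rounding to permutations]\label{lem:round}
Let $Z\subseteq[J]$, and let $U_z$ be $\eta$-liftable at $i$ for each $z\in Z$.
There is a map $e:[J]\to\mathrm{Sym}(Q)$ with the following property.
If two words $z_k\cdots z_1$ and $z'_l\cdots z'_1$ over $Z$ satisfy $e(z_k)\cdots e(z_1)=e(z'_l)\cdots e(z'_1)$, then
\[
\rho_i\big(U_{z_k}\cdots U_{z_1},\ U_{z'_l}\cdots U_{z'_1}\big)\le C(k+l)\,m\eta.
\]
\end{lemma}
\begin{proof}
Start from $\mathcal R=\{I\}$.
While some $U_zu$ with $z\in Z$ and $u\in\mathcal R$ has a color absent from $\mathcal R$, add it to $\mathcal R$.
At the end $|\mathcal R|\le Q$, and all the channels $u$ and $U_zu$ are $Q\eta$-liftable.
Let $a_z(u)$ be the member of $\mathcal R$ with the color of $U_zu$.
By \textbf{Lemma}~\ref{lem:rigid}(d,e) and left multiplication, there is $\eta_1=Cm\eta$ such that
\begin{equation}\label{eq:isometry}
\rho_i(U_zu,a_z(u))\le\eta_1,\qquad\big|\rho_i(a_z(u),a_z(u'))-\rho_i(u,u')\big|\le\eta_1\qquad(u,u'\in\mathcal R).
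\end{equation}
Fewer than $Q^2$ nonzero distances occur in $\mathcal R$.
So for some $\theta\in[\eta_1,2^{Q^2}\eta_1]$, none of them lies in $(\theta,2\theta]$.
By the triangle inequality, $\rho_i(u,u')\le\theta$ is then an equivalence relation on $\mathcal R$.
By \eqref{eq:isometry}, $u$ and $u'$ are related if and only if $a_z(u)$ and $a_z(u')$ are.
Hence $a_z$ induces an injection, and so a permutation $e(z)$, of the classes.

Label the classes by elements of $[Q]$, giving label $1$ to the class of $I$.
Let $e(z)$ fix the unused labels, and let it be the identity for $z\notin Z$.
Choose a representative $u_j$ of each class $j$, with $u_1=I$.
Then $\rho_i(U_zu_j,u_{e(z)(j)})\le\eta_1+\theta\le Cm\eta$.
By induction and left multiplication, $U_{z_k}\cdots U_{z_1}$ is within $Ckm\eta$ of $u_j$ for $j=e(z_k)\cdots e(z_1)(1)$.
The two words lead to the same $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:span}}\label{app:finish}
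\paragraph{The rule.}
The permutations in \textbf{Lemma}~\ref{lem:round} depend on the models, whereas the rule must not.
We therefore use all possible maps at once.
Let $\mathcal E$ be the set of maps $[J]\to\mathrm{Sym}(Q)$, and define
\[
\psi(x)=\big(e(x[i])\big)_{i\in[m],\,e\in\mathcal E}\ \in\ \Gamma:=\mathrm{Sym}(Q)^{[m]\times\mathcal E}.
\]
For $B=(x^1,\dots,x^n)$, let $\Cube(B)=\{\psi(x^n)^{\epsilon_n}\cdots\psi(x^1)^{\epsilon_1}:\epsilon\in\{0,1\}^n\}$.
We say that $B$ \emph{spans} $x$ if
\begin{enumerate}
\item[(S1)] for each $i$, some $x'\in B$ has $x'[i]=x[i]$; and
\item[(S2)] $\psi(x)\Cube(B)$ intersects $\Cube(B)$.
\end{enumerate}
Appending a point that is not spanned either adds a new pair $(i,x[i])$ or doubles the cube.
So property (i) holds with $d=mJ+\log_2|\Gamma|\le C_{\kappa,J}\,m$.

\paragraph{From agreement to symmetry.}
For property (ii), let $(K,L,D)$ and $(K',L',D')$ be two models in the given cell.
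Define $\rho_i$ with respect to $D$.
Let $\eta=\max_{x'\in B}\|K_{x'}D-K'_{x'}D'\|$, and fix $x^0\in B$.
Set
\[
A_{i,z}=L'_{i,z}K_{i,z},\qquad E_i=L_{i,x^0[i]}K'_{i,x^0[i]},\qquad U_{i,z}=E_iA_{i,z},
\]
and let $A_x,E,U_x$ be the corresponding product channels.
For $x'\in B$, applying the decoders gives
\begin{equation}\label{eq:sym}
\|A_{x'}D-D'\|\le\eta,\qquad\|ED'-D\|\le\eta,\qquad\text{and hence}\quad\|U_{x'}D-D\|\le2\eta.
\end{equation}

By (S2), there are two subsequences of $B$ such that $\psi(x)$ times the product of $\psi$ over the first equals the product over the second.
Let $W$ and $W'$ be the corresponding products of the channels $U_{x'}$.
By \eqref{eq:sym}, each moves $D$ by at most $2d\eta$.

For each $i$, apply \textbf{Lemma}~\ref{lem:round} with $Z=\{x'[i]:x'\in B\}$, which contains $x[i]$ by (S1).
If $e$ is the resulting map, then component $(i,e)$ of our identity in $\Gamma$ is exactly the lemma's hypothesis for the words defining $(U_xW)_i$ and $W'_i$.
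So $\rho_i((U_xW)_i,W_i')\le Cdm\eta$.
With \eqref{eq:hybrid}, we obtain
\begin{equation}\label{eq:newsym}
\|U_xD-D\|\le\|U_x(D-WD)\|+\|U_xWD-W'D\|+\|W'D-D\|\le Cdm^2\eta.
\end{equation}

\paragraph{From symmetry back to agreement.}
We claim that
\begin{equation}\label{eq:back}
\|K_xD-K'_xD'\|\le\|U_xD-D\|+(4m+1)\eta.
\end{equation}
By \eqref{eq:sym}, $K'_xD'$ is within $\eta+\|U_xD-D\|$ of $K'_xA_{x^0}U_xD$.
By \eqref{eq:hybrid}, it suffices to show that the $i$th factors of $K'_xA_{x^0}U_x$ and $K_x$ are within $4\eta$ in $\rho_i$.

Drop the subscript $i$ from the matrices, and write $z=x[i]$ and $o=x^0[i]$.
By (S1), choose $\tilde x\in B$ with $\tilde x[i]=z$.
The two factors differ by $HK_z$, where $H=K'_zA_oEL'_z-I$.
Applying a model's own channels to the coordinates $j\ne i$ of its noise law preserves the seminorm, since the decoders undo them.
Using this fact for the equalities, we get
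\begin{align*}
\|(HK_z)^{(i)}D\|
&=\|H^{(i)}K_{\tilde x}D\|\\
&\le2\eta+\|H^{(i)}K'_{\tilde x}D'\|\\
&\le2\eta+\|(A_oE-I)^{(i)}D'\|\\
&\le2\eta+\|((K_oL_o-I)K'_o)^{(i)}D'\|\\
&=2\eta+\|(K_oL_o-I)^{(i)}K'_{x^0}D'\|\\
&\le4\eta+\|(K_oL_o-I)^{(i)}K_{x^0}D\|.
\end{align*}
The second and last lines use that $H$ and $K_oL_o-I$ are differences of two channels.
The third and fourth lines use the identities $HK'_z=K'_z(A_oE-I)$ and $A_oE-I=L'_o(K_oL_o-I)K'_o$, which hold on $[q_i']$.
The final seminorm is zero because $K_oL_oK_o=K_o$.
This proves \eqref{eq:back}.
Together with \eqref{eq:newsym}, it gives $\Lambda\le Cdm^2$.\qed

\paragraph{The case of Remark~\ref{rmk:additive}.}
Here each $U_{i,z}$ is a cyclic shift if factor $i$ is additive.
Otherwise $q_i=1$, and $U_{i,z}$ acts trivially on $D$.
Take $\Gamma=\mathbb Z_\kappa^{mJ}$, and let $\psi(x)$ be the indicator vector of the pairs $(i,x[i])$.
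Then $d=mJ(1+\log_2\kappa)$, and (S2) gives $U_xWD=W'D$ exactly.
The bound in \eqref{eq:newsym} becomes $4d\eta$, so \eqref{eq:back} gives $\Lambda=4d+4m+1$ for pairs of such models.
The proof of \textbf{Prop.}~\ref{prop:regret} uses property (ii) only for mechanisms in $\cK$.

\section{Full Regret Analysis}
In this section $C$ denotes absolute constants.

\subsection{Concentration Guarantees}\label{app:uniform}
Any mechanism can be rounded to one with the same decoders and with entries that are multiples of $1/N$, for any integer $N\ge1$.
Round each column up or down entrywise, keeping its zeros and its sum.
This changes $K_xD$ by at most $m\kappa/N$ in $\ell_1$, for every $x$ and $D$.
A rounded mechanism is determined by the numbers $q_i$ and, for each $(i,z,y)$, by $L_{i,z}(y)$ and one entry.
There are thus at most $\kappa^m(\kappa(N+1))^{mJ\kappa}$ of them.
In particular, $\log|\cK|\le CmJ\kappa\iota$.

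\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
We first bound the covering number $\mathcal N(\epsilon)$ of $\cF$ in the supremum norm, for $\epsilon\in[1/T,1]$.
Fix $(M,b)$.
Replace each $D_c$ by the empirical law $\tilde D_c$ of $\lceil5\tau^2\epsilon^{-2}\log(2\tau|\cX|)\rceil$ samples from it.
By Hoeffding's inequality and a union bound, some choice of the samples satisfies
\[
\big|\ip{K_x(\tilde D_{c(x)}-D_{c(x)})}{R+V^{M,b}_{\ell+1}}\big|\le\epsilon/3\qquad\text{for all }x\text{ and }\ell.
\]
Also round the mechanism with $N=\lceil3m\kappa\tau/\epsilon\rceil$, and round $b$ down to multiples of $\epsilon/(3\tau)$.
The resulting values $\tilde V$ obey
\[
\|\tilde V_\ell-V^{M,b}_\ell\|_\infty\le\|\tilde V_{\ell+1}-V^{M,b}_{\ell+1}\|_\infty+\epsilon.
\]
So the corresponding members of $\cV$ differ by at most $\epsilon$.
Counting samples, mechanisms, bonuses, steps, boxes and maps gives
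\[
1+\log\mathcal N(\epsilon)\le C\big(G\tau^2m^2\iota^2\epsilon^{-2}+mJ\kappa\iota\big).
\]
Symmetrization and Dudley's entropy bound \citep[Chs.~4--5]{wainwright} give, for any class of $[0,1]$-valued functions and any $\epsilon_0\in(0,1]$,
\[
\mathbb E\|\hat D-D\|\le C\epsilon_0+\frac C{\sqrt n}\int_{\epsilon_0}^1\sqrt{1+\log\mathcal N(\epsilon)}\,d\epsilon.
\]
With $\epsilon_0=1/T$ and $C_0$ large, this is at most $\alpha/(2\sqrt n)$.
Changing one sample changes $\|\hat D-D\|$ by at most $1/n$.
By McDiarmid's inequality, with the required probability $\|\hat D-D\|$ exceeds its mean by at most $\sqrt{\log(3GT/\delta)/(2n)}\le\alpha/(2\sqrt n)$.
\end{proof}

\subsection{Regret Bound}\label{app:regret}
We prove \textbf{Prop.}~\ref{prop:regret}.
Every completed epoch doubles the count of some cell or makes it positive, so there are at most $CG\iota$ epochs.
Within an epoch, cell $c$ is visited at most $n_c+\tau$ times.
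Since $\alpha\ge\tau\sqrt G$, the bonuses along one epoch satisfy
\begin{equation}\label{eq:bonus}
\sum_jb_{c(x_j)}\le\sum_c(2\alpha\sqrt{n_c}+\tau)\le3\alpha\sqrt{GT}.
\end{equation}

\paragraph{An accurate model survives.}
In each epoch, let $M^\circ\in\mathcal M$ be the model built from the rounding of the true mechanism.
Its decoders recover the noise of the true model exactly.
For each cell, we may draw this noise in advance as an i.i.d.\ list, and use one entry per visit.
By \textbf{Lemma}~\ref{lem:uniform} and a union bound over cells and counts, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:accurate}
\|P^{M^\circ}(x)-P^*(x)\|\le\min\big\{1,\ \alpha/\sqrt{n_{c(x)}}+1/T\big\}\le b_{c(x)}
\end{equation}
in all epochs and for all $x$.

The tests are fixed at the start of each epoch.
Apply the Azuma--Hoeffding inequality, with a union bound over epochs, times, and pairs of mechanisms.
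With probability at least $1-\delta/3$, all partial sums within an epoch satisfy
\[
\Big|\sum_j\big(\ip{P^*(x_j)}{f_{x_j}^{M,M'}}-f_{x_j}^{M,M'}(y_j)\big)\Big|\le\sqrt{T\log(6T^2|\cK|^2/\delta)}\le\alpha\sqrt T.
\]
Assume both events.
With \eqref{eq:bonus} and \eqref{eq:accurate}, they show that $M^\circ\in\mathcal M_k$ for every $k$.
Write $\Delta_k=\Delta_{M_k,M^\circ}$.
Both $M_k$ and $M^\circ$ pass their mutual test, so subtracting the two test sums gives
\begin{equation}\label{eq:past}
\sum_j\Delta_k(x_j)\le2\beta,
\end{equation}
where $j$ ranges over the steps of the current epoch before episode $k$.

\paragraph{Optimism.}
The functions $(R+V^*_{\ell+1})/\tau$ belong to $\cV$.
So \eqref{eq:accurate} and backward induction give $V^{M^\circ,b}_\ell\ge V^*_\ell$.
Writing $V^k=V^{M_k,b}$, we get $V_1^k(s_{k,1})\ge V^*_1(s_{k,1})$.
For $x=(s,\mu_{k,\ell}(s))$, \eqref{eq:bellman} and \eqref{eq:accurate} give
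\[
(V^k_\ell-V^{\mu_k}_\ell)(s)\le\tau\big(2b_{c(x)}+\Delta_k(x)\big)+\ip{P^*(x)}{V^k_{\ell+1}-V^{\mu_k}_{\ell+1}}.
\]
The regret of episode $k$ is therefore at most $\tau$ times the conditional expectation of
\[
Y_k=\sum_{\ell=1}^\tau\big(2b_{c(x_{k,\ell})}+\Delta_k(x_{k,\ell})\big)\in[0,3\tau].
\]
By Azuma--Hoeffding, outside a further event of probability $\delta/3$,
\begin{equation}\label{eq:regret}
\mathrm{Regret}(T)\le\tau\sum_kY_k+C\tau\sqrt{\tau T\iota}.
\end{equation}

\paragraph{Summing the errors.}
Fix an epoch and a cell.
Process the visited pairs in order, and append each to the first of the buckets $B_1,B_2,\dots$ that does not span it.
By property (i), no bucket ever holds more than $d$ points.

Suppose that a point $x$ of episode $k$ lands in $B_h$ with $h>\tau$.
Then $h-1$ buckets span it, and at most $\tau-1$ of them contain a point of episode $k$.
Applying property (ii) to the others and using \eqref{eq:past} gives $(h-\tau)\Delta_k(x)\le2\Lambda\beta$.
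For $h\le\tau$ we use $\Delta_k(x)\le1$.
The errors in this epoch and cell thus sum to at most
\[
d\tau+2d\Lambda\beta(1+\log T)\le Cd\Lambda\beta\iota.
\]
Summing over $G$ cells and $CG\iota$ epochs, and adding \eqref{eq:bonus}, we obtain $\sum_kY_k\le CG^2d\Lambda\beta\iota^2$.
Substituting $\beta=4\alpha\sqrt{GT}$ and the value of $\alpha$ into \eqref{eq:regret} completes the proof.\qed

\end{document}
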